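# Conditioning on Hidden Markov Processes via Signature Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov process is observed through a bounded sensor in Brownian noise. Its state space, its dynamics and the sensor are unknown. We determine how fast conditional expectations given the observed path can be learned from $n$ samples. Over all stationary reversible signals, with no assumption on dimension, smoothness or mixing, the minimax mean squared error is $n^{-1/2+o(1)}$ for arbitrary bounded responses. It is $n^{-1+(2+o(1))\log\log\log n/\log\log n}$ for responses that concern the present or future of the signal. For such responses we also find the rate for every smoothing exponent of the transition semigroup. For bounded generators it is governed by the growth rate of a partially symmetrised signature, which is the golden ratio for scalar observations. All these rates are attained by quotients of linear functionals of iterated integrals.

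**Keywords:** conditional expectation, conditional distribution, signature, nonlinear filtering, hidden Markov process, minimax rate.

## 1 Introduction

Filtering a noisy measurement, forecasting a time series and classifying a trajectory all amount to taking a conditional expectation given a stochastic process $X$. When the law of the data is unknown, this operation has to be learned from samples. Alaifari and Schell [1] showed that linear least squares on the robust signature [6] recovers $\mathbb E[Z\,|\,X]$ and $\mathbb P(Y\in\cdot\,|\,X)$ in the limit, whatever the joint law. They named convergence rates as a next goal.

The obstacle to useful rates is the infinite dimension of path space. For Lipschitz regression functions, the optimal error is typically only a negative power of $\log n$ [17, 18]. Many processes have more structure, however: they have memory because they are partial, noisy views of a large Markov system $\Theta$. The standard model is

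$$X_t=\int_0^t h(\Theta_s)\,\mathrm ds+W_t,\qquad 0\le t\le1,\tag{1}$$

with a bounded sensor $h$ and an independent Brownian motion $W$ in $\mathbb R^d$. This leads to the following question.

$$\textit{How fast can one learn to condition on }X\textit{ if }\Theta,\textit{ its state space and }h\textit{ are unknown?}\tag{2}$$

Consider first all stationary reversible signals. This class contains gradient diffusions in every dimension and infinite particle systems. It is invariant under speeding up time, so its members share no modulus of continuity. Nevertheless, we prove that the minimax mean squared error for $\mathbb E[Z\,|\,X]$, over bounded $Z$ with $(\Theta,Z)$ independent of the noise, is

$$\begin{cases}n^{-1/2+o(1)}&\text{for arbitrary }Z,\\[2pt] n^{-1+(2+o(1))\frac{\log\log\log n}{\log\log n}}&\text{if }Z\text{ depends on }\Theta|_{[0,1]}\text{ only through }\Theta_1.\end{cases}\tag{3}$$

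The second line covers filtering and prediction. It is the critical case $\kappa=1$ of a classification by the bound $\|\frac{\mathrm d}{\mathrm dt}P_t\|\lesssim t^{-\kappa}$ on the transition semigroup. On either side of this case, the minimax error is

$$n^{-1+\frac{\log\rho_d+o(1)}{\log\log n}}\quad(\kappa<1)\qquad\text{and}\qquad n^{-1/\kappa+o(1)}\quad(\kappa>1).\tag{4}$$

Here $1/\rho_d$ is the root in $(0,1)$ of $z^2=(1-z)^d$, so that $\rho_1=(1+\sqrt5)/2$ and $\rho_2=2$.

The upper bounds come from expanding the numerator and the denominator of Bayes' formula separately. Even for a two-state signal, the truncated signature approximates the conditional expectation itself poorly (Remark 3.3). The main difficulty in the lower bounds is reversibility. We first solve an irreversible chain exactly, and then switch on its backward jumps by analytic continuation of a determinant.

We end with the related literature.

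- **Signature regression.** Bayer and Kellermann [3] obtain the excess risk $n^{-1/2}$ when the regression function lies in the Hilbert space of the signature kernel. Bayer, Gogolashvili and Pelizzari [2] obtain polynomial rates for functions of a fixed truncated signature. Horvath et al. [12] find a sharp truncation bias for a class of diffusion functionals, which is polynomial in the level and hence logarithmic in the number of features. The Kalman–Bucy filter is linear in the signature [7], and orthogonalised signatures are studied in [5].
- **Filtering.** For a known model, the quotient formula and its chaos expansion are classical [15, 16, 20]. Guarantees for spectral learning of hidden Markov models [13] depend on the number of states and on nondegeneracy constants.
- **Density estimation.** Closest in method are the series estimators of Wiener densities of Dabo-Niang [9] and of Delaigle and Meister [10], who also propose the plug-in Bayes rule. The polynomial rates in [10] assume stretched exponential decay of the covariance spectrum of the signal, which already fails for a two-state chain.

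To our knowledge, (3) and (4) are new.

Section 2 sets up the problem, and Section 3 introduces the quotient estimator. Section 4 proves the upper and lower bounds, which are collected in Theorem 4.8. Section 5 treats conditional distributions and prediction from a single trajectory, and Section 6 lists what remains open. Two of the lower bounds are proved in Appendix A.

## 2 Motivation: Processes with a Hidden State

Fix $d\in\mathbb N$, constants $R,\Lambda>0$ and a separable real Hilbert space $\mathcal H\neq\{0\}$. A *model* consists of

- a jointly measurable, time-homogeneous Markov process $\Theta=(\Theta_t)_{t\in[0,1]}$ on any measurable space $E$, with initial law $\mu$ and semigroup $(P_t)$;
- a measurable sensor $h:E\to[-R,R]^d$;
- a response $Z$ with values in the unit ball of $\mathcal H$.

The process $X$ is given by (1), with $W$ independent of $(\Theta,Z)$. We write $H_t:=h(\Theta_t)$ and $m(X):=\mathbb E[Z\,|\,X]$.

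The signals are graded by a condition from semigroup theory [8].

**Definition 2.1.** Let $\kappa\ge0$. Let $(P_t)$ act either on the bounded measurable functions with the supremum norm or, if $\Theta$ is stationary, on $L^2(\mu)$. The signal is *$\kappa$-smoothing* if, for one of these choices, $t\mapsto P_t$ is differentiable in operator norm for $t>0$ and

$$\|P_t'\|\le\Lambda t^{-\kappa}\qquad(0<t\le1).\tag{5}$$

For $\kappa<1$ we also require $\|P_t-\mathrm{Id}\|\to0$ as $t\downarrow0$.

**Example 2.2.** (i) Every jump process with jump rates at most $\Lambda/2$ is $0$-smoothing.

(ii) Every stationary reversible process is $1$-smoothing with $\Lambda=1/e$. This follows from the spectral theorem and $\sup_{x\ge0}xe^{-tx}=1/(et)$.

(iii) A symmetric $\alpha$-stable process on $\mathbb R$ with $\alpha<1$, plus a constant drift, is $1/\alpha$-smoothing for some $\Lambda$, by scaling. ◆

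We call $Z$ *terminal* if $\mathbb E[Z\,|\,\Theta]=\varphi(\Theta_1)$ for a measurable $\varphi$ with $|\varphi|\le1$. Functions of $\Theta_1$, of the future of the signal, or of the future increments of $X$ are terminal.

**Definition 2.3.** Let $\mathcal A_\kappa$ be the class of all models with a $\kappa$-smoothing signal, and $\mathcal A_{\rm rev}$ the class of those with a stationary reversible signal. Let $\mathcal T_\kappa$ and $\mathcal T_{\rm rev}$ be their subclasses with terminal response. The minimax risk of a class $\mathcal P$ is

$$\mathcal R_n(\mathcal P):=\inf_{\hat m}\ \sup_{\mathcal P}\ \mathbb E\int|\hat m-m|^2\,\mathrm d\mathbb P_X,$$

where $\hat m$ ranges over all estimators based on $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$.

Throughout, $n$ is large and $L:=\log n$. Constants $C$ may change from line to line. They and all $o(1)$ terms depend only on $d,R,\Lambda,\kappa$ and on auxiliary parameters fixed within a proof.

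## 3 The Signature Representation of Bayes' Formula

### 3.1 Iterated Integrals

Let $\gamma$ be Wiener measure on $C([0,1];\mathbb R^d)$, and let $\Delta_k:=\{0<t_1<\dots<t_k<1\}$. The *gaps* of $t\in\Delta_k$ are $u_l:=t_{l+1}-t_l$ for $0\le l\le k$, where $t_0=0$ and $t_{k+1}=1$. Any $k$ of them form volume-preserving coordinates on $\Delta_k$.

The iterated Itô integral

$$I_k(f):=\sum_{i\in[d]^k}\int_{\Delta_k}f(t,i)\,\mathrm dx^{i_1}_{t_1}\cdots\mathrm dx^{i_k}_{t_k}$$

maps $\mathcal L_k:=L^2(\Delta_k\times[d]^k)$ isometrically onto the $k$-th Wiener chaos, and $L^2(\gamma)$ is the orthogonal sum of the chaoses [14]. We write $F_k$ for the $k$-th component of $F$, also when $F$ is $\mathcal H$-valued.

Use the letter $0$ for time. A word $w=0^{s_0}i_10^{s_1}\cdots i_k0^{s_k}$ with $i\in[d]^k$ has *weight* $\operatorname{wt}(w):=k+2\sum_ls_l$. The corresponding coordinate of the Itô signature of $(t,x_t)$ and its norm are

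$$S_w=I_k\Big(\mathbf 1_i\prod_{l=0}^k\frac{u_l^{s_l}}{s_l!}\Big),\qquad\|S_w\|^2=\frac{\prod_l\binom{2s_l}{s_l}}{\operatorname{wt}(w)!}\le\frac{2^{\operatorname{wt}(w)}}{\operatorname{wt}(w)!},\tag{6}$$

by Dirichlet's integral. Each $S_w$ is a finite linear combination of coordinates of the Stratonovich signature.

The next lemma is the classical formula of [15] in chaos form, cf. [16, 20].

**Lemma 3.1.** *The law of $X$ has a density $p>0$ with respect to $\gamma$. For every real $a$, $\int p^a\,\mathrm d\gamma$ is bounded in terms of $a,d,R$. Moreover,*

$$m=\frac qp,\qquad q=\sum_kI_k(f_k),\qquad p=\sum_kI_k(g_k),$$

*where $f_k(t,i)=\mathbb E[ZH^{i_1}_{t_1}\cdots H^{i_k}_{t_k}]$ and $g_k(t,i)=\mathbb E[H^{i_1}_{t_1}\cdots H^{i_k}_{t_k}]$. If $Z$ is terminal, then*

$$f_k(t,i)=\mu\big(P_{u_0}h_{i_1}P_{u_1}\cdots h_{i_k}P_{u_k}\varphi\big).\tag{7}$$

*In every model, $g_k$ is given by (7) with $\varphi=1$.*

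*Proof.* Given $(\Theta,Z)$, the Cameron–Martin theorem gives $X$ the density

$$\mathcal E_H=\exp\Big(\int H\cdot\mathrm dx-\tfrac12\|H\|_{L^2}^2\Big)=\sum_kI_k(H^{\otimes k}).$$

Take $p:=\mathbb E[\mathcal E_H]$ and $q:=\mathbb E[Z\mathcal E_H]$. For $a\notin(0,1)$, Jensen's inequality gives $\int p^a\,\mathrm d\gamma\le e^{a(a-1)dR^2/2}$. For $a\in(0,1)$ the integral is at most $1$. Identity (7) is the Markov property. □

Expressions $\mu(B\varphi)\in\mathcal H$ are understood by testing against unit vectors of $\mathcal H$. Thus $|\mu(B\varphi)|\le\|B\|$ for either norm in Definition 2.1. We also note that $\|H^{\otimes k}\|_{\mathcal L_k}^2=\|H\|_{L^2}^{2k}/k!\le(dR^2)^k/k!$.

**Lemma 3.2.** *For every $\lambda>1$ there is $C_\lambda$ such that, for all $F\in L^2(\gamma;\mathcal H)$,*

$$\int|F|^2(p+p^{-1})\,\mathrm d\gamma\le C_\lambda\sum_k\lambda^k\|F_k\|^2.$$

*Proof.* Nelson's hypercontractive inequality [14, Chapter 5] states that $\|F\|^2_{L^{1+\lambda}(\gamma)}\le\sum_k\lambda^k\|F_k\|^2$. It extends to vector-valued $F$ because the Ornstein–Uhlenbeck semigroup is positive. Now apply Hölder's inequality and Lemma 3.1. □

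**Remark 3.3 (Why a quotient).** Let $d=1$, let $\Theta$ be a fair sign that is constant in time, and let $H=R\Theta$ and $Z=\Theta$. Then $m(x)=\tanh(Rx_1)$ and $p\ge e^{-R^2/2}$.

Linear functionals of the level-$N$ signature lie in the chaoses of order at most $N$. If their distance to $m$ in $L^2(\mathbb P_X)$ were $O(e^{-cN})$ with $c>0$, the Hermite coefficients of $\tanh(R\,\cdot)$ would decay geometrically. Mehler's formula would then make this function entire, which it is not. So linear regression on the ordinary truncated signature has no approximation rate that is polynomial in the number of features. ◆

### 3.2 The Quotient Estimator

Let $V=\bigoplus_kV_k$ be finite-dimensional, with $V_k$ contained in the $k$-th chaos. Choose an orthonormal basis $(e_j)$ of $V$ made of bases of the $V_k$. Put

$$K_V(x,x'):=\sum_je_j(x)e_j(x'),\qquad\hat q:=\frac1n\sum_{i=1}^nZ_iK_V(\cdot,X_i),\qquad\hat p:=\frac1n\sum_{i=1}^nK_V(\cdot,X_i).$$

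Equivalently, $\hat q$ minimises the convex functional $\|F\|^2_{L^2(\gamma)}-\frac2n\sum_i\langle Z_i,F(X_i)\rangle$ over $V\otimes\mathcal H$, and similarly for $\hat p$. With $[\,\cdot\,]$ the projection onto the unit ball of $\mathcal H$, define

$$\hat m_V:=[\hat q/\hat p]\ \text{ where }\hat p>0,\qquad\hat m_V:=0\ \text{ elsewhere.}\tag{8}$$

Below, $\operatorname{dist}(q_k,V_k)$ means the distance to $V_k\otimes\mathcal H$.

**Proposition 3.4.** *For every model and every $\lambda>1$,*

$$\mathbb E\|\hat p-p\|^2+\mathbb E\int|\hat m_V-m|^2\,\mathrm d\mathbb P_X\le C\sum_k\lambda^{2k}\Big(\frac{\dim V_k}{n}+\operatorname{dist}(q_k,V_k)^2+\operatorname{dist}(p_k,V_k)^2\Big),\tag{9}$$

*where $C$ depends only on $\lambda,d,R$.*

*Proof.* Where $|\hat p-p|\le p/2$, we have

$$|\hat m_V-m|\le\frac{|\hat q-m\hat p|}{\hat p}\le\frac{2(|\hat q-q|+|\hat p-p|)}{p}.$$

Elsewhere $|\hat m_V-m|\le2\le4|\hat p-p|/p$. Hence, by Lemma 3.2,

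$$\int|\hat m_V-m|^2p\,\mathrm d\gamma\le32\,C_\lambda\sum_k\lambda^k\big(\|\hat q_k-q_k\|^2+\|\hat p_k-p_k\|^2\big).$$

Since $\mathbb E[Ze_j(X)]=\int qe_j\,\mathrm d\gamma$, the mean of $\hat q_k$ is the projection of $q_k$ onto $V_k\otimes\mathcal H$. Therefore

$$\mathbb E\|\hat q_k-q_k\|^2\le\operatorname{dist}(q_k,V_k)^2+\frac1n\sum_{e_j\in V_k}\mathbb E\,e_j(X)^2.\tag{10}$$

By Lemma 3.2 again, $\mathbb E\,e_j(X)^2\le C_\lambda\lambda^k$. The same argument applies to $\hat p$. □

## 4 Computing Conditional Expectations at the Optimal Rate

### 4.1 Upper Bounds

Call two words equivalent if they differ only by permutations within runs of nonzero letters. A class of words with $s$ zeros is described by $\alpha=(\alpha_0,\dots,\alpha_s)\in(\mathbb N_0^d)^{s+1}$, where $\alpha_l$ counts the letters in the $l$-th, possibly empty, run. Its weight is $\operatorname{wt}(\alpha)=\sum_l|\alpha_l|+2s$. The *partially symmetrised signature* has the coordinates $S_\alpha:=\sum_{w\in\alpha}S_w$.

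Let $A_j$ be the number of classes of weight $j$. Then

$$\sum_jA_jz^j=\sum_{s\ge0}z^{2s}(1-z)^{-d(s+1)},$$

and this series has radius of convergence $1/\rho_d$. Concatenating tuples gives $A_{i+j+2}\ge A_iA_j$. So, by Fekete's lemma,

$$A_j=\rho_d^{(1+o(1))j}\qquad(j\to\infty).\tag{11}$$

**Proposition 4.1.** *Let $\kappa<1$ and $N:=\lceil(1+(\log L)^{-1/2})L/\log L\rceil$. For $V:=\operatorname{span}\{S_\alpha:\operatorname{wt}(\alpha)\le N\}$, the risk of $\hat m_V$ on $\mathcal T_\kappa$ is at most $n^{-1}\rho_d^{(1+o(1))L/\log L}$.*

*Proof.* The semigroup is norm-continuous, so $P_t=e^{tQ}$ with $Q$ bounded. By (5), there is $t_*=t_*(\Lambda,\kappa)\in(0,1]$ with $\|P_{t_*}-\mathrm{Id}\|\le\frac12$. Thus $\|Q\|=\|P'_{t_*}P_{t_*}^{-1}\|\le C$.

Let $Q_w$ be the operator obtained from $w$ by substituting $Q$ for $0$ and $h_i$ for $i$. Expanding the exponentials in (7) gives

$$q=\sum_w\mu(Q_w\varphi)\,S_w,\qquad|\mu(Q_w\varphi)|\le C^{\operatorname{wt}(w)},$$

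and likewise for $p$. The multiplication operators $h_i$ commute, so the coefficients are constant on classes. Hence the terms of weight at most $N$ sum to an element of $V\otimes\mathcal H$.

There are at most $(d+1)^j$ words of weight $j$. By (6), for $\lambda\le2$ the distance terms in (9) total at most

$$2\Big(\sum_{j>N}C^j/\sqrt{j!}\Big)^2\le C^N/N!\le1/n.$$

The last step uses $\log N!\ge L+\frac12L(\log L)^{-1/2}$. By (11), the remaining terms total at most $\lambda^{2N}\rho_d^{(1+o(1))N}/n$. Let $\lambda\downarrow1$. □

For unbounded generators we replace the monomials in (6) by piecewise polynomials in the gaps. The graded mesh is borrowed from the numerical analysis of parabolic equations [22]. The resulting features are akin to the Volterra signature [11].

Let $\kappa\ge1$ and $c_0:=1/(2+2e\Lambda)$. Define

$$x_0:=1,\qquad\ell_j:=c_0x_j^\kappa,\qquad x_{j+1}:=x_j-\ell_j,\qquad J_j:=(x_{j+1},x_j].$$

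The intervals $J_j$ partition $(0,1]$, and $x_{j+1}\ge x_j/2$. Let $\psi_{j,\nu}$ be the Chebyshev polynomial $T_\nu$, transplanted affinely to $J_j$ and extended by zero. If $\kappa=1$, put $b_\nu:=2^{-\nu}$. If $\kappa>1$, put $b_\nu:=(1+\nu)^{-r}$ for a fixed integer $r>\kappa/(\kappa-1)$.

Call $\mathbf j=(j_0,\dots,j_k)$ *admissible* if the box $\prod_lJ_{j_l}$ meets the hyperplane $\sum_lu_l=1$. Define

$$\omega(\mathbf j,\boldsymbol\nu):=\prod_{l=0}^k\ell_{j_l}b_{\nu_l},\qquad V_k:=\operatorname{span}\Big\{I_k\Big(\mathbf 1_i\prod_{l=0}^k\psi_{j_l,\nu_l}(u_l)\Big):i\in[d]^k,\ \mathbf j\text{ admissible},\ \omega(\mathbf j,\boldsymbol\nu)\ge\tfrac1n\Big\}.\tag{12}$$

**Proposition 4.2.** *Let $\kappa\ge1$ and let $V$ be given by (12). Uniformly on $\mathcal T_\kappa$, both $\dim V/n$ and the left side of (9) are at most*

$$n^{-1+(2+o(1))\log\log L/\log L}\quad\text{if }\kappa=1,\qquad n^{-1/\kappa+o(1)}\quad\text{if }\kappa>1.$$

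*Proof. Step 1: expansion of the semigroup.* The semigroup law gives $P_t^{(a)}=(P'_{t/a})^a$, so $\|P_t^{(a)}\|\le(\Lambda(a/t)^\kappa)^a$. Let $G$ be the map $u\mapsto P_u$ on $\overline{J_j}$, reparametrised affinely over $[-1,1]$. Then

$$\sup\|G^{(a)}\|\le(2^{\kappa-1}c_0\Lambda a^\kappa)^a.$$

If $\kappa=1$, Taylor's theorem approximates $G$ within $(ec_0\Lambda)^\nu\le2^{-\nu}$ by a polynomial of degree less than $\nu$. So its $\nu$-th Chebyshev coefficient has norm at most $2b_\nu$. If $\kappa>1$, we integrate by parts $r$ times in the Fourier coefficients of $G(\cos\vartheta)$. In both cases,

$$P_u=\sum_\nu\psi_{j,\nu}(u)B_{j,\nu}\quad(u\in J_j),\qquad\|B_{j,\nu}\|\le Cb_\nu.\tag{13}$$

*Step 2: bias.* For admissible $\mathbf j$ we have $\sum_lx_{j_l}\le2$ and $\max_lx_{j_l}\ge1/(k+1)$. Use as coordinates all gaps except one that attains this maximum. This shows that the part of $\Delta_k$ whose gaps lie in the box has volume at most $c_0^{-1}(k+1)^\kappa\prod_l\ell_{j_l}$.

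Insert (13) into (7). On this box, the terms omitted from (12) sum in norm to at most

$$C^{k+1}\sum_{\boldsymbol\nu:\ \omega(\mathbf j,\boldsymbol\nu)<1/n}\ \prod_lb_{\nu_l}.$$

Since $\sum_\nu b_\nu<\infty$, the square of this quantity obeys a bound of the same form. The boxes are disjoint, so

$$\operatorname{dist}(q_k,V_k)^2\le C^{k+1}\sum_{\mathbf j\text{ adm.}}\ \sum_{\boldsymbol\nu:\ \omega<1/n}\omega(\mathbf j,\boldsymbol\nu).$$

The same holds for $p_k$.

*Step 3: counting.* Let $1-1/\kappa<\theta<1$ and $\tau>0$. We have $\min(\omega,1/n)\le n^{\theta-1}\omega^\theta$, and admissibility gives $1\le e^{2\tau}\prod_le^{-\tau x_{j_l}}$. Hence the right side of (9) with $\lambda=2$ is at most

$$\sum_kC^{k+1}\sum_{\mathbf j\text{ adm.},\,\boldsymbol\nu}\min\Big(\omega,\frac1n\Big)\le n^{\theta-1}e^{2\tau}\sum_k(C\Sigma)^{k+1},\qquad\Sigma:=\sum_\nu b_\nu^\theta\cdot\sum_j\ell_j^\theta e^{-\tau x_j}.$$

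Here $C$ does not depend on $\theta$ or $\tau$. Put $\chi:=1-\kappa(1-\theta)>0$. Since $u\le x_j$ on $J_j$,

$$\sum_j\ell_j^\theta e^{-\tau x_j}\le c_0^{-1}\int_0^\infty u^{\chi-1}e^{-\tau u}\,\mathrm du=c_0^{-1}\Gamma(\chi)\tau^{-\chi}.$$

If $\kappa>1$, then $\sum_\nu b_\nu^\theta<\infty$, and a large constant $\tau$ makes $C\Sigma\le\frac12$. The bound is then $O(n^{\theta-1})$ for every $\theta>1-1/\kappa$.

If $\kappa=1$, then $\chi=\theta$ and $\Sigma\le C\theta^{-2}\tau^{-\theta}$. Fix $\varepsilon>0$ and take

$$\tau:=\frac L{\log L},\qquad\theta:=(2+\varepsilon)\frac{\log\log L}{\log L}.$$

Then $\tau^\theta=(\log L)^{2+\varepsilon-o(1)}$ and $\theta^{-2}\le(\log L)^2$, so $\Sigma\to0$. Also $e^{2\tau}=n^{o(\theta)}$. Let $\varepsilon\downarrow0$. □

For reversible signals we may take $\Lambda=1/e$. The estimator then depends only on $n$ and $d$, and it uses $n^{o(1)}$ features.

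If $Z$ is not terminal, (7) fails for $q$. It still holds for $p$, and $p$ tells us which features can correlate with any response at all.

**Proposition 4.3.** *For $\kappa\ge1$, we have $\mathcal R_n(\mathcal A_\kappa)\le n^{-1/(2\kappa)+o(1)}$.*

*Proof.* For $g\in\mathcal L_{2k}$, define an integral operator $\mathsf C[g]$ on $\mathcal L_k$ as follows. Its kernel at $((t,i),(t',i'))$ is the value of $g$ at the time-ordered rearrangement of the $2k$ pairs $(t_l,i_l)$, $(t'_l,i'_l)$. This operator is self-adjoint, and

$$\|\mathsf C[g]\|_{\rm HS}^2=\binom{2k}k\|g\|^2\le4^k\|g\|^2.$$

By Lemma 3.1, $\mathsf C_k:=\mathsf C[g_{2k}]$ satisfies $\langle f,\mathsf C_kf\rangle=\mathbb E\langle f,H^{\otimes k}\rangle^2$. So $\mathsf C_k$ is positive, with trace at most $e^{dR^2}$.

Compute $\hat p=\sum_kI_k(\hat g_k)$ from the first half of the sample, using (12), and set $\hat{\mathsf C}_k:=\mathsf C[\hat g_{2k}]$. Proposition 4.2, applied with a constant response, gives

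$$\mathbb E\|\hat{\mathsf C}_k-\mathsf C_k\|\le2^kn^{-1/(2\kappa)+o(1)}$$

uniformly in $k$.

Let $K:=\lceil2L/\log L\rceil$ and $D:=\lceil\sqrt n\rceil$. For $k\le K$, let $U_k$ be spanned by eigenvectors for the $D$ largest positive eigenvalues of $\hat{\mathsf C}_k$, or for all of them if there are fewer. Put $V'_k:=I_k(U_k)$ for $k\le K$, and $V'_k:=\{0\}$ otherwise.

By Weyl's inequality, every unit vector $f\perp U_k$ satisfies

$$\langle f,\mathsf C_kf\rangle\le\delta_k:=e^{dR^2}/D+2\|\hat{\mathsf C}_k-\mathsf C_k\|.$$

For each coordinate $Z^a$ of $Z$ in an orthonormal basis, Cauchy–Schwarz gives

$$\big(\mathbb E[Z^a\langle f,H^{\otimes k}\rangle]\big)^2\le\delta_k\,\mathbb E(Z^a)^2.$$

Taking the supremum over $f$ and summing over $a$ yields $\operatorname{dist}(q_k,V'_k)^2\le\delta_k$. The same holds for $p_k$.

Now compute $\hat m_{V'}$ from the second half of the sample, and apply (9) with $\lambda=2$ conditionally on the first half. The terms with $k>K$ total at most $2\sum_{k>K}(4dR^2)^k/k!\le1/n$. Since $8^K=n^{o(1)}$, the others total at most $n^{-1/(2\kappa)+o(1)}$ in expectation. □

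### 4.2 Lower Bounds

For a bounded real functional $\Phi$ of $\Theta$, put $m^\Phi(X):=\mathbb E[\Phi\,|\,X]$ and $f_k^\Phi:=\mathbb E[\Phi H^{\otimes k}]$. Lemma 3.1 gives $\|f_k^\Phi\|^2=\int m^\Phi I_k(f_k^\Phi)\,p\,\mathrm d\gamma$. By Cauchy–Schwarz and Lemma 3.2 with $\lambda=2$,

$$\|f_k^\Phi\|^2\le C_22^k\|m^\Phi\|^2_{L^2(\mathbb P_X)}.\tag{14}$$

**Lemma 4.4.** *Fix a signal, a sensor and $k\in\mathbb N$. Let $U\subset L^2(\mathbb P)$ be a $D$-dimensional space of bounded functionals of $\Theta$. Suppose that for all $\Phi\in U$,*

$$\|f^\Phi_k\|^2\le C_22^kD/n\quad\Longrightarrow\quad\mathbb E\big(|\Phi|-\tfrac12\big)_+^2\le\frac1{256n}.\tag{15}$$

*Then the minimax risk over all responses is at least $D/(500n)$. If $U$ consists of functions of $\Theta_1$, terminal responses suffice.*

*Proof.* If $m^\Phi=0$, then (14) and (15) apply to all multiples of $\Phi$, so $\Phi=0$. We can therefore choose $\Phi_1,\dots,\Phi_D\in U$ such that the $m^{\Phi_j}$ are orthonormal in $L^2(\mathbb P_X)$.

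Put $a:=1/(4\sqrt n)$ and $\Phi_\sigma:=a\sum_j\sigma_j\Phi_j$ for $\sigma\in\{\pm1\}^D$. Let $\tilde\Phi_\sigma$ be the truncation of $\Phi_\sigma$ to $[-\frac12,\frac12]$. By (14) and (15), $\|m^{\tilde\Phi_\sigma}-m^{\Phi_\sigma}\|\le a/4$. Identify $\mathbb R$ with a line in $\mathcal H$, and let $Z\in\{\pm1\}$ have conditional mean $\tilde\Phi_\sigma$ given $\Theta$.

The law of $X$ does not depend on $\sigma$. Two random signs with means $y,y'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(y-y')^2$. So the samples for neighbouring $\sigma$ have relative entropy at most $\frac43n(5a/2)^2=25/48$.

By Assouad's lemma [23, Theorem 2.12], every estimator of $\sigma$ has expected Hamming error at least $\frac D2(1-\sqrt{25/96})\ge D/5$ for some $\sigma$. Applied to the signs of $\langle\hat m,m^{\Phi_j}\rangle$, this gives $\mathbb E\|\hat m-m^{\Phi_\sigma}\|^2\ge a^2D/5$. Hence

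$$\mathbb E\|\hat m-m^{\tilde\Phi_\sigma}\|^2\ge a^2\Big(\frac D{10}-\frac1{16}\Big)\ge\frac D{500n}.\qquad\square$$

We first show that a Markov chain can carry arbitrary coefficients on the $S_\alpha$, at an exponential cost. This is in the spirit of the simulation of weighted automata by stochastic ones [24].

**Proposition 4.5.** *For $\kappa<1$, we have $\mathcal R_n(\mathcal T_\kappa)\ge n^{-1}\rho_d^{(1-o(1))L/\log L}$.*

*Proof.* Let $N:=\lfloor L/\log L\rfloor$. At least $A_{N-1}$ classes of weight $N$ have $\alpha_0\ne0$. Choose $k,s$ with $k+2s=N$ such that the set $\mathcal I$ of these classes with $s$ zeros has size $D\ge A_{N-1}/(N+1)$. Note that $D\le(d+1)^N$.

Let $v$ be uniform on the zeros of $T_{k+1}$. Gauss–Chebyshev quadrature gives, for $b<a\le k$,

$$\mathbb E[T_a(v)v^b]=0,\qquad\mathbb E[T_a(v)v^a]=2^{-a},\tag{16}$$

and the second identity also holds for $a=0$.

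The states of our chain are lists $(v_0,\dots,v_l)$ of vectors in $\mathbb R^d$, with $l\le s+1$. The chain starts from $(v_0)$ and appends a new vector at rate $\beta:=\Lambda/2$ until $l=s+1$. All coordinates of these vectors are independent copies of $v$. The sensor is $h:=Rv_l$. This finite chain is $0$-smoothing, hence $\kappa$-smoothing.

For $c\in\mathbb R^{\mathcal I}$, let $\Phi_c$ be the value at $\Theta_1$ of

$$\mathbf 1_{\{l=s\}}\sum_{\alpha\in\mathcal I}c_\alpha\prod_{a=0}^s\prod_{i=1}^dT_{\alpha_a^i}(v_a^i).$$

Then $\|\Phi_c\|_\infty^2\le D|c|^2$.

On the event of exactly $s$ jumps, the jump times have density $\beta^se^{-\beta}$ on $\Delta_s$. Given these times, $H^{i_1}_{t_1}\cdots H^{i_k}_{t_k}=R^k\prod_av_a^{\alpha'_a}$. Here $\alpha'$ is the class of the word obtained by interleaving the letters $i_l$ with one zero for each jump.

Both $\alpha$ and $\alpha'$ have total degree $k$. So, by (16), the $\alpha$-term contributes only if $\alpha=\alpha'$, and then with the factor $2^{-k}$. The jump configurations with $s_l$ jumps in the $l$-th gap have volume $\prod_lu_l^{s_l}/s_l!$. Comparing with (6),

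$$I_k(f_k^{\Phi_c})=e^{-\beta}\beta^s(R/2)^k\sum_{\alpha\in\mathcal I}c_\alpha S_\alpha.$$

All words occurring here begin with a nonzero letter. For fixed $i\in[d]^k$, the kernel of $\sum_\alpha c_\alpha S_\alpha$ is therefore a homogeneous polynomial

$$F=\sum_wc_w\prod_{l=1}^k\frac{u_l^{s_l}}{s_l!}$$

of degree $s$ in $u_1,\dots,u_k$, where $c_w:=c_\alpha$ for $w\in\alpha$. We have

$$N!\int_{\Delta_k}F^2=\int_{\mathbb R_+^k}F^2e^{-\sum_lu_l}\,\mathrm du\ge\sum_wc_w^2.$$

The equality follows from homogeneity. The inequality is Bessel's, since the orthonormal Laguerre polynomial of degree $a$ has leading term $\pm u^a/a!$.

Summing over $i$ gives $\|f_k^{\Phi_c}\|^2\ge C^{-N}|c|^2/N!$. So the $\Phi_c$ form a $D$-dimensional space, and the premise of (15) implies $\|\Phi_c\|_\infty^2\le C^NN!/n$. This tends to zero, because $\log N!\le L-N\log\log L$. Lemma 4.4 and (11) finish the proof. □

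**Proposition 4.6.** *We have $\mathcal R_n(\mathcal T_{\rm rev})\ge n^{-1+(2-o(1))\log\log L/\log L}$.*

*Proof.* Fix $\varepsilon\in(0,\frac1{100})$ and put

$$M:=\lfloor\varepsilon\log L\rfloor,\qquad k:=\Big\lfloor(1-30\varepsilon)\frac L{\log L}\Big\rfloor,\qquad\beta_a:=k\,e^{M+a/M}\quad(0\le a\le2M^2).$$

These jump rates lie in $[ke^M,ke^{3M}]$. Their geometric spacing is the one used by Newman [19].

*Step 1: dual functions.* Let $\phi_a(u):=\sqrt{2\beta_a}\,e^{-\beta_au}$. By the Cauchy determinant formula [4, Section 4.2], the distance in $L^2(\mathbb R_+)$ from $\phi_a$ to the span of the other $\phi_b$ is

$$\prod_{b\ne a}\frac{|\beta_a-\beta_b|}{\beta_a+\beta_b}=\prod_{b\ne a}\tanh\frac{|a-b|}{2M}\ge\exp\Big(-4M\int_0^\infty\log\coth x\,\mathrm dx\Big)=e^{-\pi^2M/2}.$$

Thus $\phi=\sum_ac_a\phi_a$ satisfies $\max_a|c_a|\le e^{5M}\|\phi\|_{L^2(\mathbb R_+)}$. The norm of $\phi$ on $(\frac1{2k},\infty)$ is at most $(2M^2+1)e^{-e^M/2}\max_a|c_a|$. For large $n$ it follows that

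$$\max_a|c_a|\le2e^{5M}\|\phi\|_{L^2(0,1/(2k))}.$$

By the Riesz representation theorem, there are $\chi_a\in L^2(0,\frac1{2k})$ with

$$\|\chi_a\|\le1,\qquad\int\chi_a(u)e^{-\beta_bu}\,\mathrm du=\delta_{ab}\eta_a,\qquad\eta_a\ge k^{-1/2}e^{-7M}.\tag{17}$$

*Step 2: the chain.* Let $\mathcal I$ be the set of labels $j\in\{1,\dots,2M^2\}^{k-1}$ with $j_l\equiv l\pmod2$ for all $l$, and set $j_k:=0$. Then $D:=|\mathcal I|=M^{2(k-1)}$, so that

$$\log D=(2-60\varepsilon+o(1))\frac{L\log\log L}{\log L}=o(L).\tag{18}$$

A state consists of a label $j$, which never changes, and a string $\sigma$ of signs of length $y\in\{1,\dots,k+1\}$. There are two kinds of jump:

- if $y\le k$, a fresh fair sign is appended at rate $\beta_{j_y}$;
- if $y\ge2$, the last sign is deleted at rate $z$.

The first component of the sensor is $R$ times the last sign, and the other components vanish.

For $z>0$, detailed balance holds for the law $\pi(j,\sigma):=D^{-1}2^{-y}\pi_j(y)$, where $\pi_j$ is the probability vector with $\pi_j(y+1)/\pi_j(y)=\beta_{j_y}/z$. Started from $\pi$, the chain is stationary and reversible. If $z\ge k$, then

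$$\pi_j(1)\ge(k+1)^{-1}e^{-3Mk}.\tag{19}$$

Put $\varphi_0(\sigma):=\sigma_1\cdots\sigma_k\mathbf 1_{\{y\ge k\}}$. For $c\in\mathbb R^{\mathcal I}$, let $\Phi_c$ be the value of $c_j\varphi_0(\sigma)/\pi_j(1)$ at $\Theta_1$.

To compute $f_k^{\Phi_c}$, condition on $j$ and on the length process $(y_t)$. The initial and appended signs are then independent and fair. The product of $\varphi_0(\Theta_1)$ with the last signs at times $t_1,\dots,t_k$ has mean zero, unless those $k$ variables are exactly the first $k$ entries of the final string.

Entry $l$ of the final string can be in last position only before entry $l+1$ appears. So a nonzero contribution forces $y_{t_l}=l$ for all $l$, and in particular $y_{t_1}=1$. By stationarity,

$$f_k^{\Phi_c}(t,(1,\dots,1))=\frac{R^k}D\sum_jc_jG_j(z;u),\qquad G_j(z;u):=\mu_1\big(\varsigma e^{u_1Q_j(z)}\cdots\varsigma e^{u_kQ_j(z)}\varphi_0\big).\tag{20}$$

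Here $\mu_1$ is the uniform law on strings of length one, $\varsigma$ is multiplication by the last sign, and $Q_j(z)$ is the generator for the label $j$.

We have $Q_j(z)=Q_j(0)+zB$ with $\|B\|_{\infty\to\infty}\le2$. By the Dyson series, $G_j$ is entire in $z$, and $|G_j|\le e^{2|z|}$ on $\Delta_k$. For real $z\ge0$ we have $|G_j|\le1$.

*Step 3: the irreversible point $z=0$.* Without deletions, $G_j(0;u)$ is the probability that $y_{t_l}=l$ for all $l$, given $y_{t_1}=1$. That is,

$$G_j(0;u)=\prod_{l=1}^{k-1}\frac{\beta_{j_l}}{\beta_{j_{l+1}}-\beta_{j_l}}\big(e^{-\beta_{j_l}u_l}-e^{-\beta_{j_{l+1}}u_l}\big).$$

For $i\in\mathcal I$, put $\Psi_i(u):=\sqrt2\,\mathbf 1_{[0,1/2]}(u_k)\prod_{l<k}\chi_{i_l}(u_l)$. This function is supported in $\{u_1+\dots+u_k\le1\}$ and has $L^2$-norm at most one. Define the $D\times D$ matrix

$$\mathsf M(z)_{ij}:=D^{-1}\int\Psi_i(u)\,G_j(z;u)\,\mathrm du.$$

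We always have $i_l\ne j_{l+1}$, by parity or because $j_k=0$. So (17) shows that $\mathsf M(0)$ is diagonal. Each ratio of rates in $G_j(0;u)$ has modulus at least $e^{-2M}$. Hence

$$|\mathsf M(0)_{jj}|\ge D^{-1}e^{-a_0},\qquad a_0:=k\big(\tfrac12\log k+9M\big).$$

Also $\|\mathsf M(z)\|\le e^{2|z|}$ on $\mathbb C$, and $\|\mathsf M(z)\|\le1$ for $z\ge0$.

*Step 4: continuation to a reversible chain.* The function $F(z):=D^{-1}\log|\det\mathsf M(z)|$ is subharmonic. It satisfies $F(z)\le2|z|$ and $F(0)\ge-a_0-\log D$.

In the domain $\{|z|<\varrho k\}\setminus[k,2k]$, let $\varpi$ be the harmonic measure of the outer circle seen from $0$. By scaling, $\varpi$ does not depend on $k$. It tends to $0$ as $\varrho\to\infty$, since planar Brownian motion hits every segment. Fix $\varrho$ with $(1-\varpi)^{-1}\le1+\varepsilon$.

The two-constants theorem [21, Section 4.3] gives

$$F(0)\le(1-\varpi)\max_{[k,2k]}F+2\varpi\varrho k.$$

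So there is $z\in[k,2k]$ with

$$F(z)\ge-a_1,\qquad a_1:=(1+\varepsilon)(a_0+\log D+2\varrho k).$$

Fix this $z$. All singular values of $\mathsf M(z)$ are at most one, and their geometric mean is at least $e^{-a_1}$. By Markov's inequality, at least $\varepsilon D/2$ of them are at least $e^{-(1+\varepsilon)a_1}$. Let $\mathcal C\subset\mathbb R^{\mathcal I}$ be spanned by the corresponding right singular vectors. For $c\in\mathcal C$,

$$\Big\|\sum_jc_jG_j(z;\cdot)\Big\|_{L^2(\Delta_k)}\ge|\mathsf M(z)c|\ge e^{-(1+\varepsilon)a_1}|c|.$$

*Step 5: conclusion.* Combine the last bound with (18), (19) and (20). For nonzero $c\in\mathcal C$,

$$\begin{aligned}\log\frac{\|\Phi_c\|_\infty^2}{\|f_k^{\Phi_c}\|^2}&\le2(1+\varepsilon)^2a_0+6Mk+o(L)\\&\le\big((1+\varepsilon)^2(1+18\varepsilon)+6\varepsilon\big)k\log L+o(L)\\&\le(1+30\varepsilon)(1-30\varepsilon)L+o(L).\end{aligned}$$

Since $2^kD=n^{o(1)}$, the premise of (15) implies $\|\Phi_c\|_\infty^2\le n^{-900\varepsilon^2+o(1)}\le\frac14$. Lemma 4.4, applied to $\{\Phi_c:c\in\mathcal C\}$, bounds the risk below by $\varepsilon D/(1000n)$. Use (18) and let $\varepsilon\downarrow0$. □

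**Proposition 4.7.** *(i) We have $\mathcal R_n(\mathcal A_{\rm rev})\ge C^{-1}n^{-1/2}(\log n)^{-2}$.*

*(ii) For $\kappa>1$, we have $\mathcal R_n(\mathcal T_\kappa)\ge C^{-1}n^{-1/\kappa}$.*

*Proof.* See Appendices A.1 and A.2. □

### 4.3 The Minimax Rates

We can now answer question (2).

**Theorem 4.8.** *For all $d\in\mathbb N$ and $R,\Lambda>0$, the following hold as $n\to\infty$.*

*(i) For reversible signals and arbitrary responses,*

$$\mathcal R_n(\mathcal A_{\rm rev})=n^{-1/2+o(1)}.$$

*(ii) For reversible signals and terminal responses,*

$$\mathcal R_n(\mathcal T_{\rm rev})=n^{-1+(2+o(1))\frac{\log\log\log n}{\log\log n}}.$$

*(iii) If $\Lambda\ge1/e$, the rates in (i) and (ii) are also those of $\mathcal A_1$ and $\mathcal T_1$, respectively.*

*(iv) For the other smoothing exponents,*

$$\mathcal R_n(\mathcal T_\kappa)=\begin{cases}n^{-1+\frac{\log\rho_d+o(1)}{\log\log n}}&\text{if }0\le\kappa<1,\\[2pt]n^{-1/\kappa+o(1)}&\text{if }\kappa>1.\end{cases}$$

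*Each rate is attained by a quotient estimator (8).*

*Proof.* By Example 2.2, $\mathcal A_{\rm rev}\subset\mathcal A_1$ and $\mathcal T_{\rm rev}\subset\mathcal T_1$ when $\Lambda\ge1/e$. Thus (i)–(iii) follow from Propositions 4.2, 4.3, 4.6 and 4.7(i). Part (iv) follows from Propositions 4.1, 4.2, 4.5 and 4.7(ii). □

**Remark 4.9.** Letting $\kappa\to\infty$ shows that the Markov property alone gives no polynomial rate. The lower bounds for $\kappa\le1$ use, for each $n$, a single finite chain and sensor. In these cases, knowing the hidden dynamics would therefore not improve the worst-case rates above. ◆

## 5 Statistical Applications

### 5.1 Learning Conditional Distributions

Let $Y$ take values in any measurable space, for instance a path space, with $(\Theta,Y)$ independent of $W$. Define the signed weights

$$w_i(x):=K_V(x,X_i)\Big/\sum_jK_V(x,X_j)$$

where the denominator is positive, and $w_i(x):=0$ elsewhere. For the estimator of Proposition 4.3, use $V'$ and the second half of the sample. In either case the weights do not involve the $Y_i$.

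**Corollary 5.1.** *Let the signal be stationary and reversible. With the weights of Proposition 4.3,*

$$\sup_A\ \mathbb E\int\Big|\Big[\sum_iw_i(x)\mathbf 1_A(Y_i)\Big]-\mathbb P(Y\in A\,|\,X=x)\Big|^2\,\mathbb P_X(\mathrm dx)\le n^{-1/2+o(1)},$$

*where $A$ ranges over all measurable sets. If $Y$ is conditionally independent of $\Theta$ given $\Theta_1$, the weights of Proposition 4.2 give the bound $n^{-1+o(1)}$. For path-valued $Y$, the same bounds hold for the conditional expected robust signature of $Y$ given $X$, in its Hilbert norm.*

*Proof.* Apply the two propositions to $Z=\mathbf 1_A(Y)$, and to the robust signature of $Y$ rescaled into the unit ball. □

The last object is the target of [1, Theorem 4.5]. The signature of $Y$ does not need to be truncated.

### 5.2 Prediction from a Single Trajectory

Let $\Theta$ be stationary on $[0,\infty)$, and suppose that only $X|_{[0,2n]}$ is observed. For $0\le i<n$, form the windows

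$$X^{(i)}:=(X_{2i+t}-X_{2i})_{t\in[0,1]},\qquad Y^{(i)}:=(X_{2i+1+t}-X_{2i+1})_{t\in[0,1]}.$$

Let $Z_i$ be a fixed measurable function of $Y^{(i)}$ with values in the unit ball of $\mathcal H$.

**Corollary 5.2.** *Suppose that $\Theta$ is $\kappa$-smoothing, and that for some $g>0$ we have $\|P_tf\|_{L^2(\mu)}\le e^{-gt}\|f\|_{L^2(\mu)}$ whenever $\mu(f)=0$. Then Propositions 4.1 and 4.2 hold for the dependent sample $(X^{(i)},Z_i)$, up to a factor depending only on $g$.*

*Proof.* The response is terminal by the Markov property. Independence of the sample was used only for the variance term in (10).

Let $\xi_i$ be a fixed centred, square-integrable real function of $(X^{(i)},Y^{(i)})$, and put $f(\Theta_0):=\mathbb E[\xi_0\,|\,\Theta_0]$. For $i\ge1$,

$$|\mathbb E[\xi_0\xi_i]|=\big|\mathbb E[\xi_0\,P_{2(i-1)}f(\Theta_2)]\big|\le e^{-2g(i-1)}\,\mathbb E\xi_0^2.$$

Applied coordinatewise, this multiplies the variance term by at most $1+2/(1-e^{-2g})$. □

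For a reversible signal with a spectral gap, the law of the next window given the last one is thus learned at a nearly parametric rate. The signal itself is never observed or identified.

## 6 Outlook

The second-order term for $\kappa>1$ is not determined here, nor is the exponent for arbitrary responses when $\kappa\ne1$. The results assume a bounded sensor, independent noise of known covariance, and continuous observation. Any fixed time horizon can be treated by scaling, but we have not optimised the dependence on it. Correlated noise is a natural next case. There, differential operators replace the multipliers $h_i$ in (7), and the factorial decay used throughout is no longer automatic.

## Appendix A Additional Proofs

### A.1 Proof of Proposition 4.7(i)

Let $D:=\lfloor\sqrt n/L^2\rfloor$. Let $\Theta$ be a fair sign that is resampled at the times of a Poisson process of rate $D$, and let $H=(R\Theta,0,\dots,0)$. This signal is stationary and reversible.

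Let $U$ consist of the functionals $\Phi_g:=\int_0^1g(t)\Theta_t\,\mathrm dt$, where $g$ is constant on each of $D$ equal cells of $[0,1]$. The Poisson times cut $[0,1]$ into intervals $J$. Given these times, $\Phi_g$ is a sum of independent fair signs with coefficients $\int_Jg$.

Keep only the intervals bounded by two consecutive Poisson times in the same cell. By scaling, this gives $\mathbb E\Phi_g^2\ge\|g\|^2/(CD)$. The first component of $f_1^{\Phi_g}$ has inner product $R\,\mathbb E\Phi_g^2$ with $g$, so

$$\|f_1^{\Phi_g}\|\ge\|g\|/(CD).$$

Hence $\dim U=D$, and the premise of (15) with $k=1$ implies $\|g\|^2\le CD^3/n$.

Outside an event of probability at most $2De^{-L^2/2}$, every $J$ has length at most $L^2/D$. In that case

$$\sum_J\Big(\int_Jg\Big)^2\le\frac{L^2\|g\|^2}D\le\frac C{L^2}.$$

Hoeffding's inequality now gives $\mathbb P(|\Phi_g|>\frac12)\le2e^{-L^2/C}+2De^{-L^2/2}$. Since $\Phi_g^2\le\|g\|^2\le n$, the conclusion of (15) holds. Lemma 4.4 gives the claim. □

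### A.2 Proof of Proposition 4.7(ii)

Let $\delta:=(c_1/n)^{1/\kappa}$ and $\epsilon:=K\delta^{\kappa-1/2}$, with constants $K$ and $c_1$ chosen below. Let $\Theta_t=(\zeta,y_t)$, where $\zeta$ is a fair sign that is constant in time. The component $y_t=t+\epsilon B_t$ is a Brownian motion with drift, sent to a cemetery state at rate $1/\delta$. Put $Z:=\zeta$.

Differentiating the Gaussian kernel gives, in the supremum norm,

$$\|P'_t\|\le e^{-t/\delta}\Big(\frac1{\epsilon\sqrt t}+\frac1t+\frac2\delta\Big).$$

With $s=t/\delta$, this reads

$$t^\kappa\|P_t'\|\le e^{-s}\big(s^{\kappa-1/2}/K+\delta^{\kappa-1}(s^{\kappa-1}+2s^\kappa)\big).$$

So (5) holds for a large constant $K$ and all large $n$.

Put $\ell:=20K\delta^\kappa$ and $M:=\lfloor\delta/\ell\rfloor$. For $\sigma\in\{\pm1\}^M$, let $g_\sigma$ equal $R\sigma_i$ on the cell $[(i-1)\ell,i\ell)$, and let it vanish elsewhere, including at the cemetery. Use the sensor $h_\sigma:=(\zeta g_\sigma(y),0,\dots,0)$. The first kernel of $q$ is

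$$f^\sigma_1(t,1)=e^{-t/\delta}\,\mathbb E\,g_\sigma(t+\epsilon B_t).$$

For $t$ in the middle half of the $i$-th cell, Chebyshev's inequality shows that $t+\epsilon B_t$ lies outside that cell with probability at most $1/25$. Thus $\sigma_if_1^\sigma(t,1)\ge R/(2e)$ there.

By the Varshamov–Gilbert bound [23, Lemma 2.9], there is a set $\mathcal S$ of at least $2^{M/8}$ sign vectors at mutual Hamming distance at least $M/8$. Distinct $\sigma,\sigma'\in\mathcal S$ then satisfy $\|f_1^\sigma-f_1^{\sigma'}\|^2\ge\delta/C$.

By symmetry, $q_0=0$ and $p_1=0$. Since $\mathbb E\|H\|_{L^2}^4\le2R^4\delta^2$, the chaoses of order at least two give

$$\|p-1\|+\|q-I_1(f_1^\sigma)\|\le C\delta.$$

As $m_\sigma-q=m_\sigma(1-p)$, we obtain $\|m_\sigma-I_1(f_1^\sigma)\|_{L^2(\gamma)}\le C\delta$. So the functions $m_\sigma$, $\sigma\in\mathcal S$, have squared mutual distances at least $\delta/C$ in $L^2(\gamma)$.

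By convexity and the Cameron–Martin formula, the law of $(X,Z)$ has relative entropy at most $\frac12\mathbb E\|H\|_{L^2}^2\le R^2\delta/2$ with respect to the product of $\gamma$ and a fair sign. Hence the mutual information between a uniform $\sigma\in\mathcal S$ and the sample is at most

$$nR^2\delta/2=c_1R^2\delta^{1-\kappa}/2.$$

For small $c_1$, this is at most $\frac14\log|\mathcal S|$. By Fano's inequality, every estimator of $\sigma$ then errs with probability at least $\frac12$. Therefore every $\hat m$ satisfies $\max_\sigma\mathbb E\|\hat m-m_\sigma\|^2_{L^2(\gamma)}\ge\delta/C$.

Finally, we may assume $|\hat m|\le1$. Then

$$\|\hat m-m_\sigma\|^2_{L^2(\gamma)}\le2\int|\hat m-m_\sigma|^2p\,\mathrm d\gamma+4\gamma\big(p<\tfrac12\big),$$

and the last term is at most $16\|p-1\|^2\le C\delta^2$. The risk is thus at least $\delta/C$. □
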